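# Dimension-Free Limits of Pipeline Parallel Optimization and Application to Deep Convex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a pipeline of depth $\Delta$ can accelerate non-smooth convex optimization in high dimension, where randomized smoothing brings no gain. For deep convex networks with black-box neurons, we give a deterministic algorithm, *Pipeline Parallel Lorentz Descent* (PPLD), that reaches precision $\varepsilon$ in time $O\big(\log\Delta\,((RL_\ell/\varepsilon)^2+\Delta RL_\ell/\varepsilon)\big)$. Here $R$ bounds the norm of a minimizer and $L_\ell$ is the product of the spectral norms of the layers. This rate depends on neither the dimension nor the width, and is optimal up to the factor $\log\Delta$. We then show that $L_\ell$ cannot be replaced by the Lipschitz constant $L_g$ of the objective. For pipelines in which each layer adds a convex loss, the minimax time is $(C_\Delta+o(1))(RL_g/\varepsilon)^2$ as $\varepsilon\to0$, where $C_\Delta\sim\Delta/\ln\Delta$ is an electrostatic capacity of the pipeline. The best dimension-free speedup is thus nearly linear in the first setting and exactly logarithmic in the second.

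## 1 Introduction

When the layers of a deep model are placed on different machines, backpropagation keeps only one of them busy at a time. Schedules such as GPipe [2] fill the idle time with independent gradient computations. It is less clear whether this time can be used to speed up the minimization of a single function.

Colin, Dos Santos and Scaman [1] showed that it cannot for smooth objectives. For convex $L$-Lipschitz objectives, they proved the lower and upper bounds

$$\Omega\Big(\Big(\frac{RL}{\varepsilon}\Big)^2+\frac{RL}{\varepsilon}\Delta\Big)\qquad\text{and}\qquad O\Big(\Big(\frac{RL}{\varepsilon}\Big)^2+\frac{RL}{\varepsilon}\Delta d^{1/4}\Big).\tag{1}$$

Their algorithm, PPRS, improves on the sequential time $\Delta(RL/\varepsilon)^2$ only in dimension $d\ll(RL/\varepsilon)^4$. Every method that uses only complete gradients has such a limitation: in high dimension, order $\varepsilon^{-2}$ successive rounds of gradients are needed, even with polynomially many per round [4, 5].

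This paper asks whether access to the individual layers can remove the depth from the leading term in every dimension. The answer is yes, up to a logarithm, when regularity is measured layer by layer (Section 3). It is no when regularity is measured on the objective, and we compute the exact leading constant for additive pipelines (Section 4).

**Related work.** Local and global regularity were distinguished by Scaman et al. [3] for sums of functions on a network. Under local regularity, communication affects only a second-order term [3, 9]. The optimal rate under global regularity was left open in [3]. Section 4 determines its leading term on paths in high dimension.

Input convex networks were introduced in [6]. Ehrhardt, Mukherjee and Wong [7] relax their layers to epigraph constraints and run a layer-parallel primal-dual method [18] with explicit projections. We use the same relaxation, but have only subgradients of the neurons. Zhang and Lan [8] obtain $\varepsilon^{-2}$ rates for stochastic compositions of black-box convex layers, visiting the layers sequentially. Asynchronous schedules for non-convex training are analyzed in [10]. To our knowledge, no dimension-free speedup was known for deep compositions of black-box non-smooth layers.

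Our lower bounds build on the max function of [4], the two-machine chain of [11], and random rotations as in [5, 12].

## 2 Pipeline parallel optimization setting

**Optimization problem.** We minimize $f=f_\Delta\circ\dots\circ f_1:\mathbb R^d\to\mathbb R$, where $\Delta\ge2$ and unit $i$ holds the layer $f_i$. We assume that $f$ has a minimizer $\theta_*$ with $\|\theta_*\|\le R$, and write $f_*=f(\theta_*)$.

In a *network*, $f_i(u)=\sigma^i(W_iu)$, where $W_i$ is a matrix. The map $\sigma^i$ partitions its input into known blocks $v_s$ and returns one number $\sigma_s(v_s)$ per block. Each $\sigma_s$ is either a *wire* (the identity of $\mathbb R$) or a *neuron*, that is, an arbitrary convex 1-Lipschitz function of any number of variables. Biases are part of the neurons.

Backpropagation computes the multipliers

$$\lambda^\Delta=1,\qquad \mu_s=\lambda_sg_s\ \text{ with } g_s\in\partial\sigma_s(v_s),\qquad \lambda^{i-1}=W_i^\top\mu^i,\tag{2}$$

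where a superscript $i$ collects the components of layer $i$. The network is *convex* if (2) gives $\lambda_s\ge0$ to every neuron at every input. This holds under the usual rule that everything downstream of a neuron is non-decreasing in its output. In particular, it holds for input convex networks [6], whose skip connections are wires.

**Regularity assumptions.** We consider two assumptions, with known constants.

- **(A1) Local regularity:** $\|W_i\|\le L_i$ in spectral norm. We set $L_\ell=\prod_iL_i$.
- **(A2) Global regularity:** $f$ is $L_g$-Lipschitz on $\mathbb R^d$.

Assumption (A1) implies (A2) with $L_g=L_\ell$.

**Pipeline parallel optimization procedure.** A procedure obeys three rules.

1. **Computation:** each unit makes one oracle call per time step. A call returns a product by $W_i$, a product by $W_i^\top$, or the value and a subgradient of every $\sigma_s$ of the layer at one point. As the blocks are disjoint, the last call is one forward and one backward pass through $\sigma^i$.
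2. **Communication:** crossing a link takes an integer time $\tau\ge1$. With $\tau_{ij}=\tau|i-j|$, the call of unit $i$ at time $t$ is any function of a shared random seed and of the answers obtained by the units $j$ at times $t'<t-\tau_{ij}$.
3. **Output:** our algorithms return their output at unit 1. In our lower bounds, the output may depend on all answers.

The case $\tau=1$, quoted in the abstract, mirrors the rule of [1] that a vector moves by one layer per step. Unlike [1], we make no linear span assumption, and we let a unit call $W_i$ and $\sigma^i$ separately. Section 5 shows that this separate access is needed. In all lower bounds, the dimension may be taken as large as required.

## 3 Optimization under local regularity

### 3.1 Lower bound

The lower bound in (1) persists for convex networks.

**Theorem 1 (Local lower bound).** *Let $\varepsilon\le RL_\ell/100$. A deterministic procedure that reaches precision $\varepsilon$ on all convex networks satisfying (A1) needs time*

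$$\Omega\Big(\Big(\frac{RL_\ell}{\varepsilon}\Big)^2+\frac{RL_\ell}{\varepsilon}\tau\Delta\Big).$$

The proof, in Appendix A, places a variant of the instances of [1, 3, 11] inside our class.

### 3.2 Near-optimal algorithm

One forward pass gives the activations $z^i(0)$ at $\theta=0$. Measure $\theta$ in units of $R$, and measure $z^i-z^i(0)$ and the corresponding pre-activations in units of $RL_1\cdots L_i$. This reduces the problem to

$$R=1,\qquad\|W_i\|\le1,\qquad\sigma_s(0)=0.$$

**Relaxation.** We use free variables $z=(z^0,\dots,z^\Delta)$ for the input and the activations. Each neuron has a point $w_s=(v_s,y_s)$ in its epigraph, and each wire has $w_s=0$. Set

$$\mathcal L(z,w,p)=z^\Delta+\langle p,G(z,w)\rangle,\qquad G^i(z,w)=(W_iz^{i-1}-v^i,\ y^i-z^i).$$

The multipliers $p^i=(\mu^i,\lambda^i)$ range over the convex set $\mathcal P$ defined by $\|p^i\|^2\le2$ for each layer, $\|\mu_s\|\le\lambda_s$ for each neuron, and $\mu_s=\lambda_s$ for each wire. The projection $\Pi$ onto $\mathcal P$ acts layer by layer and has a closed form. Regrouping terms gives

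$$\mathcal L(z,w,p)=\langle\xi(p),z\rangle+\sum_s\big(\lambda_sy_s-\langle\mu_s,v_s\rangle\big),\tag{3}$$

where $\xi^0=W_1^\top\mu^1$, $\ \xi^i=W_{i+1}^\top\mu^{i+1}-\lambda^i$ for $0<i<\Delta$, and $\xi^\Delta=1-\lambda^\Delta$.

**Lorentzian geometry.** A Euclidean subgradient method on (3) pays for the squared distance to the optimum in every layer. These distances can sum to order $\Delta$, which cancels the benefit of parallelism. We instead give each neuron the indefinite form

$$[(v,y),(v',y')]=yy'-c\langle v,v'\rangle,\qquad Q(w)=[w,w],\qquad c=1+\delta,\quad\delta=1/\Delta.$$

The squared distance to the optimum becomes $c\|v_*\|^2-y_*^2$, essentially the squared norm that the neuron removes from the forward signal. The squared norm of the gradient becomes $\lambda^2-\|\mu\|^2/c$, essentially what it removes from the backward signal. Both quantities telescope across the layers.

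A step in this geometry first moves *up* into the epigraph, then drops back along an approximate Lorentzian normal. (The length of the exact normal is the cosmological time of [16].) Write $A=(v_A,y_A)$, and let $\nu(v)=(g/c,1)$, where $g$ is the subgradient of the neuron $\sigma$ returned at $v$.

> **Drop**$(A)$, for $A$ in the epigraph of $\sigma$
> 1. Set $(N,\rho)=\big(\nu(v_A),\ y_A-\sigma(v_A)\big)/\sqrt{Q(\nu(v_A))}$.
> 2. Set $B=A-\frac56\rho N$. If $y_B\ge\sigma(v_B)$, return $B$.
> 3. Set $M=N+\nu(v_B)/(5[N,\nu(v_B)])$ and $(N,\rho)\leftarrow(M,\frac76\rho)/\sqrt{Q(M)}$. Go to step 2.

> **Algorithm 1: Pipeline Parallel Lorentz Descent**
>
> Set $\eta=\min\{1/(8\Delta),\,T^{-1/2}\}$ and $\alpha=\eta\Delta$. Initialize $z_0,w_0,\hat p_0,G_0$ to zero. For $t=1,\dots,T$:
> 1. $p_t=\Pi(\hat p_{t-1}+\alpha G_{t-1})$
> 2. $z_t=z_{t-1}-\alpha\,\xi(p_t)$
> 3. $w_{s,t}=\mathrm{Drop}\big(w_{s,t-1}+\eta\,(\mu_{s,t}/c,\ \lambda_{s,t})\big)$ for every neuron $s$
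> 4. $G_t=G(z_t,\,2w_t-w_{t-1})$ and $\hat p_t=\Pi(\hat p_{t-1}+\alpha G_t)$
>
> Return $\theta_T=\frac1{T+1}\sum_{t=1}^Tz^0_t$.

**Theorem 2.** *For every convex network satisfying (A1), Algorithm 1 achieves*

$$f(\theta_T)-f_*\le RL_\ell\Big(\frac6{\sqrt T}+\frac{25\Delta}T\Big),$$

*and one iteration takes time $O(\tau+\log\Delta)$. Precision $\varepsilon\le RL_\ell$ is therefore reached in time*

$$O\Big((\tau+\log\Delta)\Big(\Big(\frac{RL_\ell}\varepsilon\Big)^2+\frac{RL_\ell}\varepsilon\Delta\Big)\Big).$$

For constant $\tau$, this matches Theorem 1 up to a factor $\log\Delta$ at every precision covered by that theorem. Once $\varepsilon\le RL_\ell/\Delta$, it improves on the sequential time $\Delta(RL_\ell/\varepsilon)^2$ by a factor of order $\Delta/\log\Delta$.

Each unit stores a constant number of vectors. In one iteration, unit $i$ sends only $W_i^\top\mu^i$ to its predecessor and $z^i$ to its successor. All neurons of a layer run Drop simultaneously and share their oracle calls.

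The difficulty in the proof is that the potential is indefinite. Drop keeps the iterates close enough to the graph of the neuron, on which $-Q$ behaves like a squared distance. Appendix B gives the details.

## 4 Optimization under global regularity

We now ask whether $L_\ell$ can be replaced by $L_g$. An *additive pipeline* has layers $f_i(\theta,a)=(\theta,a+h_i(\theta))$ with each $h_i:\mathbb R^d\to\mathbb R$ convex. The accumulator $a$ starts at zero and is the final output, so $f=\sum_ih_i$.

Under (A2), this is a convex network with one neuron per layer, whose weights only copy and rescale. An oracle call amounts to a value and a subgradient of $h_i$. It is also the problem of [3] on a path.

Define the kernel $K$ and the *capacity* $C=C_\Delta$ of the pipeline by

$$K_{ij}=\frac1{1+2\tau|i-j|},\qquad\frac1C=\min\Big\{\pi^\top K\pi\ :\ \pi\ge0,\ \sum_i\pi_i=1\Big\}.\tag{4}$$

For fixed $\tau$, we have $C\sim\tau\Delta/\ln\Delta$ as $\Delta\to\infty$ (Lemma 4).

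### 4.1 Lower bound

**Theorem 3 (Global lower bound).** *For any possibly randomized procedure that runs for $T$ steps, the supremum of the expected error over additive pipelines satisfying (A2) is at least*

$$RL_g\sqrt{\frac C{T+2\tau\Delta}}.$$

In the hard instance, every unit holds a max function whose pieces appear one per step. Two pieces are orthogonal when the discovery of one can influence the discovery of the other. Otherwise their correlation is $K_{ij}$, and the units unknowingly repeat each other's work. We realize the pieces as indicators of random space-time paths through a point, in the spirit of the $L^2$ argument for the Kakeya maximal function [14]. The proof is in Appendix C.

### 4.2 Optimal algorithm

In the matching algorithm, a unit reacts to each subgradient on arrival, with an initial weight inversely proportional to the distance traveled. A slow oscillation then brings the time averages of the units into agreement.

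> **Algorithm 2: Retarded Potential Descent**
>
> Set $S=CK-\mathbf 1\mathbf 1^\top$, $\ \eta=R/(L_g\sqrt{CT})$ and $\omega=(T\tau^3\Delta^3)^{-1/4}$.
> 1. Share $g_i^0\in\partial h_i(0)$, and subtract $\langle g_i^0-\frac1\Delta\sum_jg_j^0,\,\cdot\,\rangle$ from $h_i$. This leaves $f$ unchanged.
> 2. For $t=1,\dots,T$, each unit $i$ computes $g_{i,t}\in\partial h_i(x_{i,t})$ at
> $$x_{i,t}=-\eta\sum_j\ \sum_{1\le t'<t-\tau_{ij}}\big(1+S_{ij}\cos(\omega(t-t'))\big)\,g_{j,t'}.$$
> 3. Return $\theta_T=\frac1T\sum_tx_{1,t}$.

**Theorem 4.** *For $T\ge\tau\Delta$ and every additive pipeline satisfying (A2), Algorithm 2 runs in time $T+O(\tau\Delta)$ and achieves*

$$f(\theta_T)-f_*\le RL_g\Big(\sqrt{\frac CT}+O\Big(\frac{(\tau\Delta)^4}T\Big)\Big).$$

*Hence, for $\varepsilon\le RL_g$, the minimax time $T_\varepsilon$ over all dimensions satisfies*

$$C\Big(\frac{RL_g}\varepsilon\Big)^2-2\tau\Delta\ \le\ T_\varepsilon\ \le\ C\Big(\frac{RL_g}\varepsilon\Big)^2+O\Big((\tau\Delta)^4\frac{RL_g}\varepsilon\Big).$$

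Subgradient descent run from the middle unit takes time about $\tau\Delta(RL_g/\varepsilon)^2$. The best possible speedup is therefore asymptotic to $\ln\Delta$, and randomization does not improve it. In particular, no function of $\Delta$ alone can replace $d^{1/4}$ in (1), even for additive pipelines.

The proof, in Appendix D, uses the fact that a sum of one subgradient per unit has norm at most $L_g$, even if they are taken at different points. We apply this along the same random paths as in the lower bound, which is why the constants agree.

**Remark 1.** Algorithm 2 relays every subgradient, so a link carries up to $\Delta$ vectors per step. Theorem 3 allows unlimited bandwidth. We have not optimized the exponent 4.

## 5 Opaque layers

Suppose now that a layer is available only through its values and its Jacobian-vector and vector-Jacobian products, with no split into weights and neurons. Let $L_\ell$ bound the product of the Lipschitz constants of the layers. The rate of Theorem 2 is then unattainable.

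**Theorem 5.** *For every deterministic procedure that runs for $T$ steps on opaque layers, even with $\tau=0$, there are layers, coordinatewise convex and non-decreasing in some orthonormal basis, on which its error is at least*

$$\frac{RL_\ell\,\Delta^{1/4}}{6\sqrt{2T+\Delta+1}}.$$

The leading term is thus at least of order $\sqrt\Delta\,(RL_\ell/\varepsilon)^2$. In the proof (Appendix E), each layer applies one step of a heat flow, and the energy it dissipates pays for a non-smooth loss.

## 6 Conclusion

In high dimension, the value of pipelining depends on where regularity is measured. Under layerwise bounds, deep convex networks admit a near-linear speedup at a nearly optimal rate. Under a bound on the objective alone, additive pipelines admit exactly a logarithmic speedup, governed by their capacity.

Three gaps remain: the factor $\log\Delta$ in Theorem 2, the second-order term in Theorem 4, and the leading factor for opaque layers, which lies between $\sqrt\Delta$ and $\Delta$ for constant $\tau$. We have not evaluated the algorithms experimentally.

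## References

[1] I. Colin, L. Dos Santos, K. Scaman. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.

[2] Y. Huang et al. GPipe: Efficient training of giant neural networks using pipeline parallelism. *NeurIPS*, 2019.

[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[4] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[6] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

[7] M. J. Ehrhardt, S. Mukherjee, H. S. Wong. A primal-dual algorithm for image reconstruction with input-convex neural network regularizers. arXiv:2410.12441.

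[8] Z. Zhang, G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

[9] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Programming*, 2020.

[10] I. Ilin, P. Richtárik. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498.

[11] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[12] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[13] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

[14] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

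[16] L. Andersson, G. Galloway, R. Howard. The cosmological time function. *Class. Quantum Grav.*, 1998.

[17] A. Alfonsi, A. Schied, A. Slynko. Order book resilience, price manipulation, and the positive portfolio problem. *SIAM J. Financial Math.*, 2012.

[18] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

# Supplementary material

By rescaling, we take $R=1$ throughout. We write $D=\tau(\Delta-1)$.

## A Proof of Theorem 1

A single neuron followed by wires can be any convex 1-Lipschitz function. The first term is therefore the classical $\Omega(\varepsilon^{-2})$ bound on the number of subgradient calls [15].

For the second term, let $h,h'$ be convex and 1-Lipschitz. Their sum is a convex network with $L_\ell=2$, built as follows.

- Layer 1 has $W_1\theta=(\theta,\theta)$ and outputs $(\theta,h(\theta))$.
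- The middle layers are identities.
- Layer $\Delta$ has $W_\Delta=\sqrt2\,I$ and the neuron $(u,a)\mapsto h'(u/\sqrt2)+a/\sqrt2$.

Take orthonormal vectors $a_1,\dots,a_m$. Set $x_0=m^{-1/2}$, $x_k=\langle a_k,\theta\rangle$ and $r_k=(x_{k-1}-x_k-x_0/(2m))_+$. Let

$$h=\Big(\tfrac12\sum_{k\text{ odd}}r_k^2\Big)^{1/2},\qquad h'=\Big(\tfrac12\sum_{k\text{ even}}r_k^2\Big)^{1/2}.$$

These functions are convex and 1-Lipschitz, and vanish at the unit vector $x_0\sum_ka_k$. If $x_m=0$, then $\sum_kr_k\ge x_0/2$, so $h+h'\ge1/(3m)$.

Cut time into $m-1$ windows of $D$ steps. Within a window, neither end of the pipeline sees the other's new answers. In window $k$, proceed in three stages.

1. Run the end that does not own $r_k$, answering with its terms of index less than $k$.
2. Choose $a_k$ orthogonal to the earlier vectors and to all queries so far.
3. Run the other end, answering with its terms of index at most $k$.

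Finally, choose $a_m$ orthogonal to the earlier vectors, all queries and the output. Each omitted term vanishes near the query concerned, so all answers are valid. The error after $(m-1)D$ steps is thus at least $1/(3m)$. ∎

## B Proof of Theorem 2

We first consider one neuron $\sigma$, with $\sigma(0)=0$ and epigraph $E$.

**Lemma 1.** *For $A\in E$, Drop makes at most $2+36\ln(\Delta+1)$ calls and returns $B\in E$. The vector $n=A-B$ satisfies $Q(n)\ge0$ and*

$$[n,A-u]\le\tfrac65Q(n)\quad\text{for all }u\in E,\tag{5}$$

$$Q(B-u)+\tfrac\delta4\|B-u\|^2\le\tfrac3{25}Q(n)\quad\text{for all }u\in E\text{ with }y_u\le y_B.\tag{6}$$

*If $A$ is on the graph of $\sigma$, then $B=A$. So (6) holds for every point $B$ of the graph, with right-hand side zero.*

*Proof.* The cone $\mathcal K=\{r(g/c,1):r\ge0,\ \|g\|\le1\}$ is convex, and $[N,N']>0$ for non-zero $N,N'\in\mathcal K$. For any point $X$, the subgradient inequality reads

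$$[\nu(v_X),X-u]\le y_X-\sigma(v_X)\quad\text{for all }u\in E.\tag{7}$$

*Invariant.* We claim that $N\in\mathcal K$, $Q(N)=1$, and $[N,A-u]\le\rho$ for all $u\in E$. This holds initially by (7).

If the test in step 2 fails, (7) at $B$ gives $[\nu(v_B),A-u]\le\frac56\rho[N,\nu(v_B)]$. Hence $[M,A-u]\le\frac76\rho$, and step 3 preserves the invariant. Also $Q(M)\ge\frac75$, so step 3 multiplies $\rho^2$ by at most $\frac{49}{36}\cdot\frac57=\frac{35}{36}$.

*Termination.* Let $h=y_A-\sigma(v_A)$. If $h=0$, the first test succeeds with $B=A$. Otherwise, $Q(\nu(v_A))\ge1-1/c=1/(\Delta+1)$, so initially $\rho^2\le(\Delta+1)h^2$. The invariant at $u=A-(0,h)$ gives $\rho\ge y_Nh\ge h$ at all times. At most $36\ln(\Delta+1)$ tests can therefore fail.

*Inequality (5).* At the end, $n=\frac56\rho N$ and $Q(n)=\frac{25}{36}\rho^2$. Thus $[n,A-u]\le\frac56\rho^2=\frac65Q(n)$.

*Inequality (6).* Write $N=(g/c,1)/\sqrt q$, with $\|g\|\le1$ and $q=1-\|g\|^2/c$. Put $a=y_B-y_u\ge0$ and $b=\|v_B-v_u\|$. From $[N,B-u]\le\rho/6$ we get $a\le\|g\|b+\sqrt q\,\rho/6$. By Cauchy–Schwarz,

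$$a^2\le\Big(\frac{\|g\|^2}{1+3\delta/4}+\frac q3\Big)\Big(\big(1+\tfrac{3\delta}4\big)b^2+\frac{\rho^2}{12}\Big).$$

The first factor is at most $1/(1+\delta/4)$. Indeed, it is affine in $\|g\|^2$, so it suffices to check the endpoints. At $\|g\|=0$ it equals $1/3$. At $\|g\|=1$ the claim reduces to $2(1+3\delta/4)(1+\delta/4)\le3c$, which holds as $\delta\le1$. Hence

$$(1+\delta/4)a^2-(1+3\delta/4)b^2\le\rho^2/12,$$

which is (6). ∎

**Lemma 2.** *Let $P_t=(\mu_t/c,\lambda_t)$ with $\|\mu_t\|\le\lambda_t$. Let $w_0=0$, $w_t=\mathrm{Drop}(w_{t-1}+\eta P_t)$, $e_t=w_t-w_{t-1}$ and $\tilde w_t=2w_t-w_{t-1}$. For every $w_*$ on the graph of $\sigma$,*

$$\sum_{t=1}^T[P_t,\tilde w_t-w_*]\le\frac{-Q(w_*)}{2\eta}+\frac\eta2\sum_{t=1}^TQ(P_t)-\frac\delta{4\eta}\sum_{t=1}^T\|e_t\|^2.$$

*Proof.* The point $A_t=w_{t-1}+\eta P_t$ lies in $E$ because $\sigma$ is 1-Lipschitz. Let $n_t=A_t-w_t$, $n_0=0$ and $\Phi(u)=-Q(u-w_*)$. Expanding $Q$ and using (5),

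$$\Phi(A_t)=\Phi(w_{t-1})-2\eta[P_t,w_{t-1}-w_*]-\eta^2Q(P_t),$$

$$\Phi(w_t)=\Phi(A_t)+2[n_t,A_t-w_*]-Q(n_t)\le\Phi(A_t)+2Q(n_t)-\tfrac35Q(n_t).$$

Since $n_t=\eta P_t-e_t$, we have $Q(n_t)=\eta^2Q(P_t)-2\eta[P_t,e_t]+Q(e_t)$. Substituting this in the term $2Q(n_t)$ gives

$$2\eta[P_t,\tilde w_t-w_*]\le\Phi(w_{t-1})-\Phi(w_t)+\eta^2Q(P_t)+2Q(e_t)-\tfrac35Q(n_t).\tag{8}$$

Apply (6) to the pairs $(w_{t-1},w_t)$ and $(w_T,w_*)$, taking for $B$ the point with the larger $y$. This yields

$$Q(e_t)\le-\tfrac\delta4\|e_t\|^2+\tfrac3{25}\big(Q(n_{t-1})+Q(n_t)\big),\qquad-\Phi(w_T)\le\tfrac3{25}Q(n_T).$$

Now sum (8) over $t$. Each $Q(n_t)\ge0$ receives a coefficient of at most $\frac{12}{25}-\frac35<0$ and can be dropped. Dividing by $2\eta$ proves the lemma. ∎

**Proof of the theorem.** Let $z_*$ be the activations at $\theta_*$, and let $w_*$ collect the corresponding input-output pairs of all neurons and wires. Then $\|z_*^i\|\le1$ and $G(z_*,w_*)=0$, so $\mathcal L(z_*,w_*,p)=f_*$ for every $p$.

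Write $\xi_t=\xi(p_t)$, and let $e_t,\tilde w_t$ collect the vectors of Lemma 2 over all neurons. Wires contribute nothing to the sum in (3). Thus, for $p\in\mathcal P$,

$$\sum_t\big(\mathcal L(z_t,\tilde w_t,p)-f_*\big)=\underbrace{\sum_t\langle\xi_t,z_t-z_*\rangle}_{\rm I}+\underbrace{\sum_t\sum_{s\text{ neuron}}[P_{s,t},\tilde w_{s,t}-w_{s,*}]}_{\rm II}+\underbrace{\sum_t\langle p-p_t,G_t\rangle}_{\rm III}.$$

*Term I.* We have $2\alpha\langle\xi_t,z_t-z_*\rangle=\|z_{t-1}-z_*\|^2-\|z_t-z_*\|^2-\alpha^2\|\xi_t\|^2$. Therefore

$${\rm I}\le\frac{\Delta+1}{2\alpha}-\frac\alpha2\sum_t\|\xi_t\|^2.$$

*Term II.* We sum Lemma 2 over the neurons. In the next two sums we may include the wires, whose terms are non-negative. In the forward direction,

$$\sum_s-Q(w_{s,*})\le\sum_{i=1}^\Delta\big(c\|z_*^{i-1}\|^2-\|z_*^i\|^2\big)\le1+\delta\Delta=2.$$

In the backward direction, every point of $\mathcal P$ has $\|\mu^i\|^2\le1$ and $\|\lambda^i\|^2\le2$. Moreover,

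$$\|\lambda^i\|^2\le\|\lambda^i+\xi^i\|^2+2\|\lambda^i\|\|\xi^i\|,$$

where $\|\lambda^i+\xi^i\|\le\|\mu^{i+1}\|$ for $i<\Delta$, and $\lambda^\Delta+\xi^\Delta=1$. Hence

$$\sum_sQ(P_{s,t})\le1+\sum_i\big(\|\lambda_t^i\|^2-\|\mu_t^i\|^2\big)\le2+2\sqrt{2\Delta}\,\|\xi_t\|\le6+\frac\Delta2\|\xi_t\|^2.$$

As $\alpha=\eta\Delta$, we obtain

$${\rm II}\le\frac1\eta+3\eta T+\frac\alpha4\sum_t\|\xi_t\|^2-\frac1{4\alpha}\sum_t\|e_t\|^2.$$

*Term III.* This is the optimistic gradient bound of [13]. The two projections and Young's inequality give

$$2\alpha\langle G_t,p-\hat p_t\rangle\le\|p-\hat p_{t-1}\|^2-\|p-\hat p_t\|^2-\|\hat p_t-\hat p_{t-1}\|^2,$$

$$2\alpha\langle G_{t-1},\hat p_t-p_t\rangle\le\|\hat p_t-\hat p_{t-1}\|^2-\|\hat p_t-p_t\|^2,$$

$$2\alpha\langle G_t-G_{t-1},\hat p_t-p_t\rangle\le\alpha^2\|G_t-G_{t-1}\|^2+\|\hat p_t-p_t\|^2.$$

Adding them, and using $\|p\|^2\le2\Delta$, we get ${\rm III}\le\Delta/\alpha+\frac\alpha2\sum_t\|G_t-G_{t-1}\|^2$.

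The map $G$ is linear, with $\|G(z,w)\|^2\le3(\|z\|^2+\|w\|^2)$. Also $\tilde w_t-\tilde w_{t-1}=2e_t-e_{t-1}$, where $e_0=\tilde w_0=0$. Therefore

$${\rm III}\le\frac\Delta\alpha+\frac{3\alpha^3}2\sum_t\|\xi_t\|^2+\frac{27\alpha}2\sum_t\|e_t\|^2.$$

Since $\alpha\le1/8$, the sums of $\|\xi_t\|^2$ and of $\|e_t\|^2$ have non-positive total coefficients. Thus ${\rm I}+{\rm II}+{\rm III}\le3/\eta+3\eta T$.

*From the Lagrangian to the objective.* Let $(\bar z,\bar w)=\frac1{T+1}\sum_t(z_t,\tilde w_t)$. Since $\sum_t\tilde w_t=w_1+\dots+w_T+w_T$, each neuron's $\bar w_s$ lies in its epigraph.

Choose for $p$ the multipliers (2) at $\theta_T=\bar z^0$. They lie in $\mathcal P$, because the network is convex and $\|\mu^i\|\le\|\lambda^i\|\le1$. They also satisfy $\xi^i(p)=0$ for $i\ge1$. Let $(z',w')$ be the true activations and input-output pairs at $\theta_T$, so that $\mathcal L(z',w',p)=f(\theta_T)$. By (3),

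$$\mathcal L(\bar z,\bar w,p)-f(\theta_T)=\sum_{s\text{ neuron}}\lambda_s\big(\bar y_s-y_s'-\langle g_s,\bar v_s-v_s'\rangle\big)\ge0.$$

As $\mathcal L$ is linear in $(z,w)$ and $f_*\ge-1$, we conclude that

$$(T+1)\big(f(\theta_T)-f_*\big)\le1+\frac3\eta+3\eta T\le25\Delta+6\sqrt T.$$

An iteration consists of two matrix-vector products per unit, two exchanges between neighbors, and the calls counted in Lemma 1. The initial forward pass takes time $O(\tau\Delta)$. ∎

## C Proof of Theorem 3

**Lemma 3.** *There are random integers $\phi_1,\dots,\phi_\Delta$ such that every difference $\phi_i-\phi_j$ is uniform on $\{-\tau_{ij},\dots,\tau_{ij}\}$.*

*Proof.* Draw $q$ uniformly in $[0,1]$, then independent Bernoulli$(q)$ variables $b_k$. Set $\phi_i=\sum_{k=1}^{2\tau i}b_k-\tau i$. A sum of $n$ of the $b_k$ is uniform on $\{0,\dots,n\}$, by Bayes' identity $\int_0^1\binom nkq^k(1-q)^{n-k}dq=\frac1{n+1}$. ∎

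In particular, $\max_i\phi_i-\min_i\phi_i\le D$, and

$$\mathbb P(\phi_i-\phi_j=u)=K_{ij}\,\mathbb 1\{|u|\le\tau_{ij}\}.\tag{9}$$

**Lemma 4.** *We have $1\le C\le\Delta$, and $S=CK-\mathbf 1\mathbf 1^\top$ is positive semi-definite. For fixed $\tau$, $C\sim\tau\Delta/\ln\Delta$.*

*Proof.* Let $\pi$ attain (4). The first claim follows from $1/\Delta\le\sum_i\pi_i^2\le\pi^\top K\pi\le1$.

Optimality gives $(K\pi)_i\ge1/C$, with equality on the support of $\pi$. The function $x\mapsto\sum_j\pi_j/(1+2\tau|x-j|)$ is convex between consecutive support points, and decreases away from the extreme ones. It is therefore at most $1/C$ everywhere, so $K\pi=\mathbf 1/C$. (This is the maximum principle for convex kernels; see also [17].)

The matrix $K_{ij}=\mathbb P(\phi_i=\phi_j)$ is positive semi-definite. By Cauchy–Schwarz, $(\mathbf 1^\top a)^2=C^2(\pi^\top Ka)^2\le C\,a^\top Ka$ for all $a$. This proves the second claim.

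Let $k_j=\sum_iK_{ij}$, so that $\Delta/C=\sum_j\pi_jk_j$. Since $k_j\le1+(1+\ln\Delta)/\tau$, we get $C\ge(1-o(1))\tau\Delta/\ln\Delta$. Next, $\pi_j\le(K\pi)_j=1/C$, so the indices within $\Delta/\ln^2\Delta$ of an end carry mass $O(1/\ln\Delta)$. All other indices have $k_j\ge(1-o(1))(\ln\Delta)/\tau$, which gives the matching upper bound on $C$. ∎

**The instance.** Take $L_g=1$, $m=T+D+1$ and $\gamma=(m+D)^{-1/2}$. Give functions of $(\phi,r)$, $r\in\mathbb Z$, the inner product $\mathbb E\sum_ra(\phi,r)b(\phi,r)$. For $1\le t\le m$, set $a_{i,t}=\mathbb 1\{r+\phi_i=t\}$. By (9),

$$\langle a_{i,t},a_{j,t'}\rangle=K_{ij}\,\mathbb 1\{|t-t'|\le\tau_{ij}\}.\tag{10}$$

Let $\chi$ be the indicator of the union of their supports. Then $\langle a_{i,t},\chi\rangle=1$ and $\|\chi\|^2\le m+D$. Embed the span of all these vectors in $\mathbb R^d$ by a uniformly random isometry.

Let $\pi$ attain (4). For $\zeta\in(0,1)$ and $\kappa=(C^{-1/2}+\zeta)^{-1}$, define

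$$h_i(\theta)=\kappa\pi_i\max\Big\{\max_{t\le m}\big(\langle a_{i,t},\theta\rangle-t\zeta\big),\ \ \zeta(\|\theta\|-1)_+-\gamma\Big\}.$$

We call the last piece the *wall*. The oracle breaks ties between pieces in a fixed order.

By (10), $\|\sum_{i\in I}\pi_ia_{i,t_i}\|^2\le\pi^\top K\pi=1/C$ for any set $I$ of units and any times $t_i$. A sum of one piece per unit is thus Lipschitz with constant at most $\kappa(C^{-1/2}+\zeta)=1$. So is $f$, the maximum of these sums. Moreover $f\ge-\kappa\gamma$, with equality at $-\gamma\chi$, whose norm is at most 1.

**Blind queries.** Call $\theta$ *blind* to $a$ if $|\langle a,\theta\rangle|\le\zeta^2\|\theta\|/4$. Suppose $\theta$ is blind to $a_{i,u}$ for all $u\ge t$.

- If $\|\theta\|<2/\zeta$, these inner products are less than $\zeta/2$ in absolute value. Piece $t$ then strictly exceeds all later pieces, and is at least $-(t+1)\zeta$.
- If $\|\theta\|\ge2/\zeta$, the wall is at least $\zeta\|\theta\|/2-\zeta\ge0$, and strictly exceeds all pieces of index greater than $t$.

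In both cases, the answer at $\theta$ does not involve the pieces of index greater than $t$, and $h_i(\theta)\ge-\kappa\pi_i(t+1)\zeta$.

**All queries are blind.** Fix the seed. Consider the modified run in which unit $i$ is answered at time $t$ using only the wall and its first $t$ pieces. By induction and the triangle inequality for $\tau_{ij}$, its query at time $t$ is a function of the vectors $a_{j,t'}$ with $t'<t-\tau_{ij}$.

By (10), each $a_{i,u}$ with $u\ge t$ is orthogonal to all these vectors. Conditionally on them, it is uniform on the unit sphere of a subspace of dimension at least $d-\Delta m$. By Chebyshev's inequality, the query fails to be blind to it with probability at most $16/(\zeta^4(d-\Delta m))$. The same bound holds for the output and each $a_{i,m}$, because $m-T>D$.

By a union bound, all these blindness conditions hold with probability tending to 1 as $d\to\infty$. On this event, the true and modified runs coincide, and the error is at least $\kappa(\gamma-(m+1)\zeta)$.

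Average over the seed, and let $d\to\infty$ and then $\zeta\to0$. The worst-case expected error is at least $\gamma\sqrt C=\sqrt{C/(T+2D+1)}$, and $2D+1\le2\tau\Delta$. ∎

## D Proof of Theorem 4

Take $L_g=1$ and $H=\tau\Delta$. Write $M_{ij}(u)=1+S_{ij}\cos(\omega u)$ and $\mathcal E=C\Delta^2(TH^3\omega^2+H^2)$. Since $|S_{ij}|\le C$,

$$|M_{ij}(u)-CK_{ij}|\le C\omega^2H^2\quad\text{for }|u|\le\tau_{ij}.\tag{11}$$

**Subgradients at different points.** If $g_i\in\partial h_i(x_i)$ for arbitrary points $x_i$, the 1-Lipschitz function $f$ has an affine minorant on $\mathbb R^d$ with slope $\sum_ig_i$. Hence

$$\Big\|\sum_ig_i\Big\|\le1.\tag{12}$$

In particular, two subgradients of the same $h_i$ differ by at most 2 in norm. After step 1 of the algorithm, every $h_i$ is therefore 3-Lipschitz, and (12) still holds.

Set $g_{i,t}=0$ for $t\notin[1,T]$. Call $(i,t)$ and $(j,t')$ *concurrent* if $|t-t'|\le\tau_{ij}$. By (9),

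$$\sum_{\text{concurrent}}K_{ij}\langle g_{i,t},g_{j,t'}\rangle=\mathbb E\sum_{r\in\mathbb Z}\Big\|\sum_ig_{i,r+\phi_i}\Big\|^2\le T+18D\Delta^2.$$

Indeed, at most $T$ values of $r$ put all the times $r+\phi_i$ in $[1,T]$, and (12) applies to them. At most $2D$ other values contribute, each at most $9\Delta^2$. Together with (11), this gives

$$\sum_{\text{concurrent}}M_{ij}(t-t')\langle g_{i,t},g_{j,t'}\rangle\le CT+O(\mathcal E).\tag{13}$$

**Regret.** Let $\Sigma=\sum_{i,t}g_{i,t}$ and $Y_j=\sum_t\sin(\omega(T-t+\frac12))\,g_{j,t}$. Write $\|Y\|_S^2=\sum_{i,j}S_{ij}\langle Y_i,Y_j\rangle$. The identity $\cos(a-b)=\cos a\cos b+\sin a\sin b$ and $S\succeq0$ give

$$\sum_{\text{all pairs}}M_{ij}(t-t')\langle g_{i,t},g_{j,t'}\rangle\ge\|\Sigma\|^2+\|Y\|_S^2.\tag{14}$$

By the definition of $x_{i,t}$ and symmetry, $\sum_{i,t}\langle g_{i,t},x_{i,t}\rangle$ equals $-\eta/2$ times the same sum restricted to non-concurrent pairs. Combine (13) and (14) with $-\langle\Sigma,\theta_*\rangle\le\frac\eta2\|\Sigma\|^2+\frac1{2\eta}$ and $\eta=(CT)^{-1/2}$ to obtain

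$$\sum_{i,t}\langle g_{i,t},x_{i,t}-\theta_*\rangle\le\sqrt{CT}-\frac\eta2\|Y\|_S^2+O(\eta\mathcal E).\tag{15}$$

**Agreement.** Let $\bar x_i=\frac1T\sum_tx_{i,t}$. Then $T\bar x_i=-\eta\sum_{j,t}m_{ij}(T-t)\,g_{j,t}$, where $m_{ij}(U)=\sum_{\tau_{ij}<u\le U}M_{ij}(u)$.

For $U\ge D$, we use (11) and $(2\tau_{ij}+1)K_{ij}=1$ to get

$$2m_{ij}(U)=\sum_{|u|\le U}M_{ij}(u)-\sum_{|u|\le\tau_{ij}}M_{ij}(u)=2U+1-C+S_{ij}\frac{\sin(\omega(U+\frac12))}{\sin(\omega/2)}+O(CH^3\omega^2).$$

For the at most $H$ values $U<D$, the last expression remains valid with error $O(CH)$.

The term $2U+1-C$ does not depend on $i$, so it cancels in $\bar x_i-\bar x_1$. Cauchy–Schwarz gives $\|\sum_jS_{ij}Y_j\|\le\sqrt{S_{ii}}\,\|Y\|_S\le\sqrt C\,\|Y\|_S$. Since $\omega\le1$,

$$3T\sum_i\|\bar x_i-\bar x_1\|\le O\Big(\frac{\eta\Delta\sqrt C}\omega\Big)\|Y\|_S+O(\eta\mathcal E)\le\frac\eta2\|Y\|_S^2+O\Big(\frac{\eta C\Delta^2}{\omega^2}+\eta\mathcal E\Big).\tag{16}$$

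**Conclusion.** Each $h_i$ is convex and 3-Lipschitz, so $T(f(\bar x_1)-f_*)$ is at most the sum of the left-hand sides of (15) and (16). With $\omega^2=(TH^3)^{-1/2}$ and $T\ge H$,

$$T\big(f(\theta_T)-f_*\big)\le\sqrt{CT}+O\big(\sqrt C\,\Delta^2H^{3/2}\big)\le\sqrt{CT}+bH^4$$

for an absolute constant $b\ge1$. Since $\sqrt{CT}\le\frac12(\varepsilon T+C/\varepsilon)$, the error is at most $\varepsilon$ once $T\ge C/\varepsilon^2+2bH^4/\varepsilon$. The lower bound on $T_\varepsilon$ is Theorem 3. ∎

## E Proof of Theorem 5

Let $m=2T+\Delta+1$, and let $(a_k)_{k\in\mathbb Z/m\mathbb Z}$ be orthonormal. Define a linear map by $Ja_k=(a_k+a_{k+1})/2$, with $J=0$ on the orthogonal complement. Set

$$h(x)=\max\big\{\max_k\langle a_k,x\rangle,\,-m^{-1/2}\big\},\qquad f_i(x,a)=(Jx,\ a+\kappa h(x)),\qquad\kappa=\tfrac12\Delta^{-3/4}.$$

The accumulator $a$ starts at zero and is the final output. The layers are coordinatewise convex and non-decreasing in any orthonormal basis extending $(a_k)$. The objective is $f(\theta)=\kappa\sum_{i=0}^{\Delta-1}h(J^i\theta)$. Its minimum $-\Delta^{1/4}/(2\sqrt m)$ is attained at the unit vector $-m^{-1/2}\sum_ka_k$.

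**Lipschitz constants.** Consider an increment $(u,b)$ of the input of a layer. Put $\xi_k=\langle a_k,u\rangle$ and $V^2=\sum_k(\xi_{k+1}-\xi_k)^2$. Then $\|Ju\|^2=\|\xi\|^2-V^2/4$, and

$$\max_k\xi_k^2\le\frac{\|\xi\|^2}m+\sum_k|\xi_{k+1}^2-\xi_k^2|\le\frac{\|\xi\|^2}m+2\|\xi\|V.$$

The squared increment of the accumulator is therefore at most

$$\big(|b|+\kappa\max_k|\xi_k|\big)^2\le\Big(1+\frac1\Delta\Big)b^2+\frac{\max_k\xi_k^2}{2\sqrt\Delta}\le\Big(1+\frac1\Delta\Big)b^2+\frac{V^2}4+\frac2\Delta\|\xi\|^2.$$

Each layer is thus $\sqrt{1+2/\Delta}$-Lipschitz, and we may take $L_\ell=3$.

**Resisting oracle.** Start with one $a_k$ fixed, and keep the fixed indices in a cyclic interval. At each step, fix the two neighbors of the interval. Every vector is chosen orthogonal to the earlier ones and to all vectors submitted so far, including those of the current step.

All products by $J$ and $J^\top$ can then be answered with fixed vectors. So can the values and subgradients of $h$, since a newly fixed vector attains the same value 0 as every unfixed one.

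After $T$ steps, $2T+1$ vectors are fixed. Choose the remaining ones orthogonal to the output $\theta_T$ as well. For $i<\Delta$, the vector $J^i\theta_T$ has at most $2T+\Delta<m$ non-zero coordinates on $(a_k)$, so $h(J^i\theta_T)\ge0$. The error is therefore at least $\Delta^{1/4}/(2\sqrt m)=L_\ell\Delta^{1/4}/(6\sqrt m)$. ∎
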